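# The Price of Determinism in Label Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far deterministic label privatization can be improved under the multiplicative advantage measure of Busa-Fekete et al. Consider mechanisms that act on a bag of $k$ binary labels, use no randomness, and are as accurate as randomized response with parameter $\varepsilon_0$. A bag fails if some label suffers multiplicative advantage above $\varepsilon>\varepsilon_0$. When the features leave $V$ labels undetermined, the least failure probability is $e^{-k\Gamma(V/k)}$ for an explicit function $\Gamma$, up to a factor polynomial in $V$ and independent of $k$. This holds until $V/k$ reaches the capacity of randomized response, where the optimum drops to zero. We also give a lower bound for every data distribution with sufficiently predictive features. If $\mu$ is the mean conditional variance of a label, a deterministic mechanism either releases only $O(\mu k)$ nats or fails with probability at least $e^{-O(\mu k)}$.

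## 1 Introduction

Labels used to train prediction models are often protected by deterministic processing, such as aggregation. Any protection then comes from the adversary's uncertainty about other people's labels. That uncertainty is scarce when public features predict the labels well.

Busa-Fekete et al. [1] introduced advantage measures under which such schemes can be compared with differentially private ones. For aggregation in bags of size $k$, and labels of bias $p$ that are independent of the features, their Theorem 3.7 shows that the multiplicative advantage exceeds $\varepsilon\le1$ with probability at most $e^{-\Omega(\varepsilon^2p(1-p)k)}$. They argue that this probability must be made very small. In their experiments, randomized response does at least as well as aggregation.

Aggregation, however, is only one deterministic map, and it reduces a whole bag to one number. This leaves open whether its weakness is due to summing or to the absence of noise. We therefore ask: *at a given accuracy, what is the smallest failure probability of any deterministic mechanism?*

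**Our contribution.** (i) We prove a lower bound for all deterministic mechanisms and all distributions with sufficiently predictive features. For balanced labels it is tight up to a constant in the exponent. (ii) When each label is either determined by its features or a fair coin, we find the exact exponent. The lower bound and the construction differ by a factor polynomial in the number of uncertain labels, however large the bag. This is our main result. (iii) We locate, to within $O(\log k)$ bits, the amount of uncertainty at which failures can be eliminated altogether.

**Prior Work.** The closest work concerns noiseless privacy and the randomness complexity of differential privacy. Section 3.4 compares it with our results and credits the ideas we borrow.

## 2 Preliminaries

We use the model of [1]. A bag consists of $k$ i.i.d. examples $(x_i,y_i)$ from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. The adversary knows $\mathcal D$ and sees the features. Write
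$$\eta(x)=\mathbb P(y=1\mid x),\qquad p=\mathbb E[\eta(x)],\qquad \mu=\mathbb E[\eta(x)(1-\eta(x))].$$
Given the features $\mathbf x$, the label vector $\mathbf y$ has the product law $P_{\boldsymbol\eta}$, where $\eta_i=\eta(x_i)$. We call $\boldsymbol\eta$ the prior.

A *deterministic mechanism* is a publicly known map $f:\{0,1\}^k\to\mathcal Z$ with any range. Like the mechanisms analyzed in [1], it reads only the labels. Let $g_{i,a}(z)$ be the probability that $f$ outputs $z$ when $y_i$ is set to $a$ and the other labels follow the prior. Put
$$I_i(z)=\ln\frac{g_{i,1}(z)}{g_{i,0}(z)}.$$
This does not depend on $\eta_i$. For $0<\eta_i<1$ it is the multiplicative advantage of [1], the change in the log odds of $y_i$.

**Definition 2.1.** A bag *fails* if $|I_i(f(\mathbf y))|>\varepsilon$ for some $i$ with $0<\eta_i<1$. We write $\operatorname{Fail}(f,\boldsymbol\eta)$ for the probability of this event under $P_{\boldsymbol\eta}$, and $\operatorname{Fail}(f,\mathcal D)$ for its average over the features.

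Our benchmark is randomized response (RR) [2] with parameter $\varepsilon_0\in(0,\varepsilon)$. It flips each label with probability $\pi=1/(1+e^{\varepsilon_0})$, and it never fails. Let $d$ denote Hamming distance, and let $r=\lceil\pi k\rceil$.

**Definition 2.2.** A mechanism is *accurate* if there is a decoder $\hat{\mathbf y}:\mathcal Z\to\{0,1\}^k$ such that $d(\mathbf y,\hat{\mathbf y}(f(\mathbf y)))\le r$ with probability at least $1/2$ for uniform $\mathbf y$.

RR meets this requirement. Our constructions also match its expected error: they get at most $\pi k$ labels wrong on average.

Entropies are in nats unless stated otherwise, and $h$ is the binary entropy function. The capacity of RR, in bits per label, is
$$v^*=1-h(\pi)/\ln2 .$$
Throughout, $\varepsilon_0$ and $\varepsilon$ are fixed and $k$ is sufficiently large. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\varepsilon_0$ and $\varepsilon$.

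## 3 The Limits of Deterministic Mechanisms

We start with bounds for general distributions and then turn to the exact answer. The proofs are in the appendices.

### 3.1 Bounding the Failure Probability for General Distributions

The first bound assumes nothing about how the output will be used.

**Theorem 3.1.** *There is a constant $C$ with the following property. Let $\mathcal D$ satisfy $(\ln k)/k\le\mu\le\min\{p,1-p\}/4$. Every deterministic mechanism with $H(f(\mathbf y))\ge C\mu k$ under $\mathcal D$ has*
$$\operatorname{Fail}(f,\mathcal D)\ge e^{-C\mu k}.$$

No label needs to be determined by its features. For example, the theorem applies when $\eta(x)$ is uniform on $\{\tau,1-\tau\}$ for a small $\tau$. The exponent is then $O(\tau k)$, although the adversary's uncertainty has Shannon entropy of order $\tau k\ln(1/\tau)$.

**Theorem 3.2.** *There is an accurate deterministic mechanism $f$ such that, for every $\mathcal D$,*
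$$\operatorname{Fail}(f,\mathcal D)\le k^{O(1)}e^{-c_0\mu k},\qquad c_0=2\pi\,(2-2^{\varepsilon_0/\varepsilon}).$$

When $p=1/2$, Fano's inequality gives $H(f(\mathbf y))=\Omega(k)$ for every accurate $f$. So, for a large constant $C'$, the optimal failure probability is $e^{-\Theta(\mu k)}$ for *every* balanced distribution with $C'(\ln k)/k\le\mu\le1/C'$.

Compare this with aggregation, which releases at most $\ln(k+1)$ nats per bag. To release $\Omega(k)$ nats it must use sub-bags of constant size, and each of these has all labels equal with constant probability. Theorem 3.2 releases $\Omega(k)$ nats and allows any correlation with the features. Also, for $\varepsilon_0=\varepsilon/2$, its constant $c_0$ stays bounded away from zero as $\varepsilon\to0$.

### 3.2 The Exact Exponent

Let $\mathcal D_\lambda$ be a distribution under which $\eta(x)=1/2$ with probability $\lambda$, and $\eta(x)$ is otherwise uniform on $\{0,1\}$. Let $\operatorname{Fail}_V(f)$ be the failure probability given that exactly $V$ examples have $\eta=1/2$. In other words, $\mathbf y$ is uniform and the adversary knows it outside a uniformly random set of $V$ positions. Let $\delta^*(k,V)$ be the minimum of $\operatorname{Fail}_V(f)$ over accurate deterministic mechanisms.

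For $0\le v\le v^*$, define
$$\Gamma(v)=h(\pi)-(1-v)\,h\!\left(\frac{\pi+\sigma v}{1-v}\right),\qquad \sigma=\frac{\ln(1+e^{-\varepsilon})}{\varepsilon}.$$

**Theorem 3.3.** *There is a constant $C$ such that, for all $1\le V\le v^*k-C$,*
$$\frac{1}{CV^2}\,e^{-k\Gamma(V/k)}\ \le\ \delta^*(k,V)\ \le\ CV^6\,e^{-k\Gamma(V/k)}.$$
*The lower bound holds even for the failure probability of one randomly chosen uncertain label.*

The function $\Gamma$ is convex, with $\Gamma(0)=0$ and $\Gamma'(0)=\ln(1/\varphi)$, where
$$\varphi=\left(\pi^{\varepsilon/\varepsilon_0}+(1-\pi)^{\varepsilon/\varepsilon_0}\right)^{\varepsilon_0/\varepsilon}\in(1-\pi,1).$$
For $V\le\sqrt k$, the optimum is therefore $\varphi^V$ up to a factor polynomial in $V$. This has three consequences.

First, in this range the bag size plays no role. Failure probability $\delta$ requires, and is achieved with, $(\ln(1/\delta)+O(\ln\ln(1/\delta)))/\ln(1/\varphi)$ uncertain labels.

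Second, $V$ unknown bits do not buy failure probability $2^{-V}$, however generous the threshold $\varepsilon$, because $\varphi>1-\pi>1/2$.

Third, $\varphi\to1$ as $\varepsilon\downarrow\varepsilon_0$. If $V\to\infty$ and $V=o(k)$, every accurate deterministic mechanism thus exceeds the advantage $\varepsilon_0$ of RR with probability at least $e^{-o(V)}$.

Averaging over $V$ gives the answer for i.i.d. features.

**Corollary 3.4.** *For $2/k\le\lambda\le v^*/10$, the minimum of $\operatorname{Fail}(f,\mathcal D_\lambda)$ over accurate deterministic mechanisms is*
$$\exp\Big(-(1-\varphi)\lambda k\pm O\big(\lambda^2k+\ln(\lambda k)\big)\Big).$$

### 3.3 Eliminating Failures

Just below $V=v^*k$, the optimum is about $e^{-k\Gamma(v^*)}$, with $\Gamma(v^*)$ finite. Just above, it is zero.

**Theorem 3.5.** *There is an accurate deterministic mechanism $f$ with $\operatorname{Fail}(f,\boldsymbol\eta)=0$ for every prior satisfying*
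$$\sum_{i=1}^k\log_2\frac1{\max\{\eta_i,1-\eta_i\}}\ \ge\ v^*k+9\log_2k .$$

By Theorem 3.3, the right-hand side cannot be lowered to $v^*k-C-1$. For fair labels that are independent of the features, the failure probability in [1, Theorem 3.7] can thus be removed entirely, at the accuracy of RR and without noise.

For example, take $\varepsilon_0=1$ and $\varepsilon=2$. At first, each uncertain label multiplies the optimal failure probability by about $\varphi\approx0.78$. Failures remain unavoidable until about $16\%$ of the labels are uncertain. There the optimum falls from roughly $e^{-0.048k}$ to zero.

### 3.4 Connection to prior work on noiseless privacy and randomness complexity

Privacy from adversarial uncertainty was studied by Bhaskar et al. [3], Bassily et al. [4], and Grining and Klonowski [5]. Like [1], these works give guarantees for specified releases, such as sums, histograms, and classes of Boolean queries. We optimize over all releases of a given accuracy.

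Canonne, Su, and Vadhan [6] showed that $D$ counting queries can be answered with $(\varepsilon,\delta)$-differential privacy using $\log_2D+\log_2(1/\delta)+O(1)$ random bits, at a polynomial cost in error. They also proved lower bounds on the number of bits. Later work improves efficiency and accuracy [7, 8] and allows public randomness [9]. Our lower bounds share a starting point with this literature: a distribution generated from few bits cannot have arbitrarily small atoms. These works do not determine the optimal failure exponent as a function of accuracy. We know of no earlier counterpart of Theorem 3.1 or Theorem 3.3.

The ingredients of our construction are known. It is an exponential mechanism [10] over a random codebook, as used for compressing private mechanisms [11, 12]. Its coins are replaced by a fixed random function of the input, an idea from derandomization [13]. The priors of Section 3.2 are the bit-fixing sources of [14]. The lower bound in Theorem 3.3 averages over random maximal chains, a device due to Lubell [15].

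## 4 Discussion and Conclusions

Under the multiplicative measure, the gap between RR and aggregation has two causes. One is specific to aggregation, and a better deterministic map removes it. The other applies to every accurate deterministic map once the features are sufficiently predictive, and Theorem 3.3 measures it.

Our constructions are existence proofs with tables of size exponential in $k$, and we do not propose them for deployment. The lower bounds concern mechanisms that do not read the features. We leave open the behavior in the window of width $O(\log k)$ around $v^*k$, and the exact constant in the exponent for general $\mathcal D$.

## A Proofs of the Lower Bounds

### A.1 Preliminary results

We use two standard forms of the Chernoff bound. If $N$ is a sum of independent $[0,1]$-valued variables and $q=\mathbb EN$, then for $0<\xi\le1$, $t>0$ and $\Lambda\ge q$,
$$\mathbb P\big(|N-q|>\xi q+t/\xi\big)\le2e^{-t},\qquad \mathbb P(N\ge\Lambda)\le(eq/\Lambda)^\Lambda.\tag{1}$$
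We also use sub-additivity of entropy [16, Chapter 4], applied to an indicator. Suppose $\mathbf x$ has independent coordinates, $\beta=\mathbb P(\mathbf x\in B)$, and $q_i=\mathbb P(\mathbf x\in B\mid\mathbf x_{-i})$. Then
$$\beta\ln(1/\beta)\le\sum_i\mathbb E[q_i\ln(1/q_i)].\tag{2}$$
By Stirling's formula, $\binom nj=\Theta(e^{nh(j/n)}/\sqrt n)$ whenever $j/n$ is bounded away from $0$ and $1$.

Put $\pi_1=1/(1+e^\varepsilon)<\pi$. Then
$$h(\pi_1)=\varepsilon(\pi_1+\sigma),\qquad 0\le h'\le\varepsilon\ \text{ on }[\pi_1,1/2].\tag{3}$$

**Lemma A.1.** *On $[0,v^*]$ we have $\pi\le\frac{\pi+\sigma v}{1-v}\le\frac12-\Omega(1)$. The function $\Gamma$ is smooth and convex there, $\Gamma'(0)=\ln(1/\varphi)$, and $v\ln(1/\varphi)\le\Gamma(v)\le v\ln2$.*

*Proof.* Let $\sigma_0=\ln(1+e^{-\varepsilon_0})/\varepsilon_0>\sigma$. We have $h(\pi)=\varepsilon_0(\pi+\sigma_0)$ and $\ln2<\ln(2\cosh(\varepsilon_0/2))=\varepsilon_0(\frac12+\sigma_0)$. For $v\le v^*$ we also have $h(\pi)\le(1-v)\ln2$. Together these give $\pi+\sigma_0v<(1-v)/2$. The first claim follows by compactness, and it implies $\Gamma(v)\le vh(\pi)\le v\ln2$.

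Convexity holds because $(a,b)\mapsto b\,h(a/b)$ is concave. Finally,
$$\Gamma'(0)=h(\pi)-\varepsilon_0(\pi+\sigma)=\varepsilon_0(\sigma_0-\sigma)=\ln(1/\varphi).\qquad\square$$

### A.2 Proof of Theorem 3.1

Let $\delta=\operatorname{Fail}(f,\mathcal D)$, $\Lambda=4e^{\varepsilon+5}\mu k$ and $t=e^{-(\varepsilon+2)\Lambda}$. Note that $k\le e^\Lambda$. We assume $\delta\le e^{-(\varepsilon+8)\Lambda}$ and prove $H(f(\mathbf y))=O(\Lambda)$, which gives the theorem.

Let $g(\mathbf x,z)=\mathbb P(f(\mathbf y)=z\mid\mathbf x)$. For every $i$,
$$g(\mathbf x,z)=\eta_i\,g_{i,1}(z)+(1-\eta_i)\,g_{i,0}(z).\tag{4}$$
So if $|I_i(z)|\le\varepsilon$, changing $x_i$ changes $g$ by a factor of at most $e^\varepsilon$.

Let $F_i$ be the event $|I_i(f(\mathbf y))|>\varepsilon$, whether or not $0<\eta_i<1$. Given $y_i$, this event is independent of $x_i$. Also $\mathbb P(0<\eta_i<1\mid y_i)\ge\mu$. Hence $\mathbb P(F_i)\le\delta/\mu\le k\delta$.

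**Step 1: the output is rarely very unlikely given the features.** We show that
$$\zeta:=\mathbb P\big(g(\mathbf x,f(\mathbf y))<t\big)\le4e^{-(\varepsilon+4)\Lambda}.\tag{5}$$
Call an example $(x,y)$ *surprising* if $\mathbb P(y\mid x)<1/2$. Let $b(x)=\min\{\eta(x),1-\eta(x)\}$. An example is surprising with probability at most $\mathbb E\,b(x)\le2\mu$. Thus $s(a):=\mathbb P(\text{surprising}\mid y=a)\le1/2$.

Start from $\mathbf x^{0}=\mathbf x$ and keep $\mathbf y$ fixed. For $i=1,\dots,k$ in turn, if example $i$ is surprising, redraw $x_i$ conditionally on $y_i$ and on being unsurprising. Call the result $\mathbf x^i$. Consider the three sums
$$\#\{i:(x_i,y_i)\text{ is surprising}\},\qquad\sum_is(y_i),\qquad\sum_ib(x^k_i).$$
Each has i.i.d. terms in $[0,1]$ with mean at most $4\mu$. For the third, this is because the law of $x_i^k$ has density at most $2$ with respect to that of $x_i$. By (1), all three sums are at most $\Lambda$, except with probability $3e^{-(\varepsilon+4)\Lambda}$.

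Given $\mathbf y$, the law of each $\mathbf x^i$ has density at most $\prod_j(1-s(y_j))^{-1}\le\exp(2\sum_js(y_j))$ with respect to that of $\mathbf x$. Consider the event that the second sum is at most $\Lambda$ and that $(\mathbf x^{i-1},\mathbf y)\in F_i$ for some $i$. Its probability is therefore at most $e^{2\Lambda}k^2\delta\le e^{-(\varepsilon+4)\Lambda}$.

Outside these exceptional events, there are at most $\Lambda$ redraws, and each changes $g$ by a factor of at most $e^\varepsilon$. So
$$g(\mathbf x,f(\mathbf y))\ge e^{-\varepsilon\Lambda}g(\mathbf x^k,f(\mathbf y))\ge e^{-\varepsilon\Lambda}\prod_i\big(1-b(x_i^k)\big)\ge t .$$
The middle inequality uses determinism: $f(\mathbf y)$ is at least as likely as $\mathbf y$ itself. This proves (5).

**Step 2: the sets on which an output is likely have small boundary.** Put $t'=e^{-\varepsilon}t$, $B_z=\{\mathbf x:g(\mathbf x,z)\ge t'\}$ and $\beta_z=\mathbb P(\mathbf x\in B_z)$. Apply (2) to $B_z$. The quantity $q_i\ln(1/q_i)$ is at most $1$, and it vanishes unless $0<q_i<1$. In that case (4) shows that
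$$\min_ag_{i,a}(z)<t'\le\max_ag_{i,a}(z).$$
It follows that $\mathbb P(f(\mathbf y)=z\mid\mathbf x_{-i})\ge\min\{p,1-p\}\,t'\ge t'/k$. It also follows that either $|I_i(z)|>\varepsilon$, or $g(\mathbf x,z)<t$ for every $x_i$. Summing over $z$,
$$\sum_z\beta_z\ln\frac1{\beta_z}\le\frac k{t'}\sum_i\big(\mathbb P(F_i)+\zeta\big)\le\frac{k^3\delta+k^2\zeta}{t'}\le5e^\varepsilon .$$

**Step 3: the entropy.** We have $\mathbb P(f(\mathbf y)=z)\ge t'\beta_z$ and $\mathbb P(f(\mathbf y)=z,\ \mathbf x\in B_z)\le\beta_z$. The event $\mathbf x\in B_{f(\mathbf y)}$ has probability at least $1-\zeta$. Condition on its indicator. On the event, bound the entropy by the cross entropy with the unconditional law of $f(\mathbf y)$. Off the event, bound it by $k\ln2$. This gives
$$H(f(\mathbf y))\le\ln2+\ln\frac1{t'}+\sum_z\beta_z\ln\frac1{\beta_z}+\zeta k\ln2=O(\Lambda).\qquad\square$$

### A.3 Proof of the lower bound in Theorem 3.3

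We walk away from the decoded vector and track how many completions of the known labels are consistent with the output. This number must reach zero, and it can do so only through a step that violates the privacy threshold.

Let $u=V-1$, $n=k-u$, $m=\lfloor n/2\rfloor$ and $s=\lfloor\pi_1u\rfloor$. Note that $n=\Theta(k)$. Let $\delta\le\operatorname{Fail}_V(f)$ be the probability that a randomly chosen uncertain label has $|I_i|>\varepsilon$.

**Step 1: normalizing the decoder.** Let $R$ be the set of integers in $[\pi_1k,r]$. We may assume that the decoding error lies in $R$ with probability $\rho=\Omega(1)$.

Indeed, if this probability is below $1/4$, the error is below $\pi_1k$ with probability at least $1/4$. Modify the decoder by complementing its first $\ell$ coordinates. As $\ell$ runs from $0$ to $k$, any such error moves in unit steps to a value above $k/2$, so it visits all of $R$. Some fixed $\ell$ therefore gives $\rho\ge|R|/(4(k+1))=\Omega(1)$.

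**Step 2: three averages over a random chain.** Fix an output $z$ and a set $T\subset[k]$ of size $u$. For $w\in\{0,1\}^{[k]\setminus T}$, let $N(w)$ be the number of extensions of $w$ to $\{0,1\}^k$ that $f$ maps to $z$.

Let $w_0$ be the restriction of $\hat{\mathbf y}(z)$ to $[k]\setminus T$. Flip its coordinates in uniformly random order to obtain $w_1,\dots,w_n$. Then $w_j$ is uniform among the $\binom nj$ points at distance $j$ from $w_0$. Call $j$ a *drop* if $N(w_{j+1})<e^{-\varepsilon}N(w_j)$. For a quantity $F$ depending on $z$, $T$ and the chain, write
$$\langle F\rangle=2^{-k}\sum_z\mathbb E_{T,\text{chain}}[F],$$
where $T$ is uniform. Since $\sum_z\sum_wN(w)=2^k$,
$$\langle N(w_m)\rangle\le1\Big/\binom nm .\tag{6}$$

Next, let
$$Y=\sum_{j<m}\binom njN(w_j)\,\mathbf 1\{j\text{ is a drop}\}.$$
Given $w_j$, the next coordinate flipped is uniform among $n-j\ge n/2$ choices. So $\langle Y\rangle$ is at most twice the probability that $N(w\oplus e_i)<e^{-\varepsilon}N(w)$, where $\mathbf y$, $T$ and $i\notin T$ are uniform, $z=f(\mathbf y)$, and $w$ is the restriction of $\mathbf y$. The set $T\cup\{i\}$ is a uniform set of size $V$. When it is the set of uncertain positions, $|I_i(z)|=|\ln(N(w)/N(w\oplus e_i))|$. Hence
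$$\langle Y\rangle\le2\delta.\tag{7}$$

Finally, for $t\in R$, consider the $\binom us$ extensions of $w_{t-s}$ that differ from $\hat{\mathbf y}(z)$ in exactly $s$ positions of $T$. Let $\omega_t$ be the fraction of them that $f$ maps to $z$, and put $Z=\sum_{t\in R}\binom kt\omega_t$. When $T$, the chain and the extension are all random, the extension is uniform on the sphere of radius $t$ around $\hat{\mathbf y}(z)$, by symmetry. Hence
$$\langle Z\rangle=\rho.\tag{8}$$

**Step 3: an inequality for each chain.** We claim that
$$Z\le O\!\left(\binom kr\right)N(w_m)+O(V^2)\,e^{k\Gamma(V/k)}\,Y.\tag{9}$$
For $t\le r$, the ratio $\binom k{t-1}/\binom kt$ is at most $1-\Omega(1)$. So $Z=O(\binom kr)$, which proves (9) when $N(w_m)\ge1$.

Now suppose $N(w_m)=0$ and $Z>0$. Every nonzero $\omega_t$ lies in $[2^{-u},1]$. By the same geometric decay, the terms of $Z$ lying more than $O(V)$ places below the last nonzero term sum to at most that term. Thus some $t\in R$ satisfies
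$$Z\le O(V)\binom kt\omega_t .$$
Fix this $t$, and put $b=t-s$ and $J=t+\sigma u$. By the definition of $R$ and Lemma A.1, $\pi_1n\le b\le J<m$.

We have $N(w_b)\ge\omega_t\binom us>0$ and $N(w_m)=0$. So there is a first drop $j$ in $[b,m)$, and $N(w_j)\ge e^{-\varepsilon(j-b)}N(w_b)>0$. Being an integer, $N(w_j)$ is also at least $1$. By (3),
$$\binom us=\Omega\big(e^{uh(\pi_1)}/V\big)=\Omega\big(e^{\varepsilon(s+\sigma u)}/V\big).$$
Combining these facts,
$$N(w_j)\ge\Omega(\omega_t/V)\,e^{\varepsilon(J-j)_+}.$$
Both $j/n$ and $J/n$ lie in $[\pi_1,1/2]$, so (3) gives $nh(j/n)+\varepsilon(J-j)_+\ge nh(J/n)$. Therefore
$$Y\ge\binom njN(w_j)\ge\Omega\!\left(\frac{\omega_t}{V\sqrt k}\right)e^{nh(J/n)},$$
and so
$$Z\le O(V^2)\exp\!\left(kh\Big(\frac tk\Big)-nh\Big(\frac{t+\sigma u}n\Big)\right)Y.$$
The exponent is nondecreasing in $t$, because $h$ is concave and $(t+\sigma u)/n\ge t/k$. At $t=r$ it equals $k\Gamma(u/k)+O(1)=k\Gamma(V/k)+O(1)$. This proves (9).

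**Step 4: conclusion.** By Stirling's formula, $\binom kr/\binom nm=O(2^{V-v^*k})$. Averaging (9) and using (6)–(8),
$$\rho\le O\big(2^{V-v^*k}\big)+O(V^2)\,e^{k\Gamma(V/k)}\,\delta .$$
For $V\le v^*k-C$ with $C$ large, the first term is at most $\rho/2$. The bound follows. $\square$

## B Proofs of the Upper Bounds

### B.1 The construction

The construction has an integer parameter $K\in[1,k]$. Set
$$\gamma=\frac{\min\{\varepsilon-\varepsilon_0,1\}}{24K},\qquad\varepsilon'=\varepsilon-6\gamma,\qquad C_1=1+2\sum_{\ell\ge1}\ell e^{-(\varepsilon-\varepsilon_0)\ell/2},\qquad r'=\lfloor\pi k-20C_1\rfloor .$$
Define
$$\kappa(t)=\min\{1,e^{-\varepsilon'(t-r')}\},\qquad\Sigma=\sum_t\binom kt\kappa(t),\qquad M=\left\lceil\frac{16K\,2^k}{\gamma^2\Sigma}\right\rceil,\qquad L=\frac{M\Sigma}{2^k}.$$
Since $\binom k{r'}\le\Sigma\le2^k$, we have $M=O\big(K^32^k/\binom kr\big)$.

Draw independent uniform codewords $c_1,\dots,c_M\in\{0,1\}^k$, and let $G(\mathbf y)=\sum_j\kappa(d(\mathbf y,c_j))$. Its mean is $L$. Call $\mathbf y$ *regular* if $|G(\mathbf y)-L|\le\gamma L$. By (1) with $\xi=\gamma/2$, a fixed $\mathbf y$ is irregular with probability at most $2e^{-4K}$.

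Define a channel $W$ as follows.

- A regular $\mathbf y$ is sent to $j\in[M]$ with probability $\kappa(d(\mathbf y,c_j))/G(\mathbf y)$, and $j$ is decoded as $c_j$.
- An irregular $\mathbf y$ is released in the clear and decoded as itself.

Draw $f(\mathbf y)\sim W(\cdot\mid\mathbf y)$ independently for every $\mathbf y$. Once drawn, the codebook and the table $f$ are fixed and public.

If $\mathbf y,\mathbf y'$ are regular and differ in one label, then
$$W(j\mid\mathbf y)\le e^{\varepsilon'}\frac{1+\gamma}{1-\gamma}\,W(j\mid\mathbf y')\le e^{\varepsilon-3\gamma}\,W(j\mid\mathbf y').\tag{10}$$

**Lemma B.1.** *With probability at least $0.9$, $f$ is accurate and has expected error at most $\pi k$. This remains true if $W$ is replaced by $(1-1/k)W+(1/k)\operatorname{Unif}[M]$.*

*Proof.* For $t\ge r'$, consecutive terms of $\Sigma$ have ratio $\frac{k-t}{t+1}e^{-\varepsilon'}\le e^{-(\varepsilon-\varepsilon_0)/2}$. Fix $\mathbf y$ and let $\Delta$ be its decoding error. A regular input has $G\ge L/2$, and an irregular one has $\Delta=0$. So, over the construction,
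$$\mathbb E(\Delta-r')_+\le\frac2\Sigma\sum_t\binom kt\kappa(t)(t-r')_+\le C_1-1 .$$
The modification of $W$ adds at most $1$. By Markov's inequality, with probability at least $0.9$ the average of $(\Delta-r')_+$ over $\mathbf y$ is at most $10C_1$. In that case the mean error is at most $\pi k$, and $\Delta>\pi k$ for at most half of all $\mathbf y$. $\square$

For $A\subseteq\{0,1\}^k$, define
$$N_A(z)=|A\cap f^{-1}(z)|,\qquad q_A(z)=\sum_{\mathbf y\in A}W(z\mid\mathbf y),$$
$$X(A)=\sum_z\Big(|N_A(z)-q_A(z)|-\tfrac\gamma2q_A(z)\Big)_+,\qquad S(A)=\sum_{j=1}^M\min\Big\{1,\sum_{\mathbf y\in A}\kappa(d(\mathbf y,c_j))\Big\}.$$
If all points of $A$ are regular, then $G\ge1$ on $A$, and so $\sum_z\min\{1,q_A(z)\}\le S(A)$.

Given a prior and an index with $0<\eta_i<1$, let $P_{i,a}$ be $P_{\boldsymbol\eta}$ conditioned on $y_i=a$. Let $A_{i,a,t}=\{\mathbf y:P_{i,a}(\mathbf y)>t\}$, and let $\bar g_{i,a}$ be the output law of $W$ on input $P_{i,a}$. Then
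$$g_{i,a}=\int_0^1N_{A_{i,a,t}}\,dt,\qquad\bar g_{i,a}=\int_0^1q_{A_{i,a,t}}\,dt.\tag{11}$$

**Lemma B.2.** *If every point in the support of $P_{\boldsymbol\eta}$ is regular, then*
$$\operatorname{Fail}(f,\boldsymbol\eta)\le O(1/\gamma)\sum_{i:\,0<\eta_i<1}\ \sum_{a\in\{0,1\}}\int_0^1X(A_{i,a,t})\,dt .$$

*Proof.* Fix $i$, drop it from the notation, and let $\zeta$ be the sum of its two integrals. By (11), for every set $B$ of outputs,
$$g_a(B)\le e^\gamma\bar g_a(B)+\zeta,\qquad\bar g_a(B)\le e^\gamma\big(g_a(B)+\zeta\big).$$
By (10), $\bar g_a\le e^{\varepsilon-3\gamma}\bar g_{1-a}$. For $B=\{z:g_a(z)>e^\varepsilon g_{1-a}(z)\}$ we obtain
$$g_a(B)\le e^{\varepsilon-\gamma}g_{1-a}(B)+(1+e^\varepsilon)\zeta\le e^{-\gamma}g_a(B)+(1+e^\varepsilon)\zeta .$$
Thus $g_{1-a}(B)\le g_a(B)=O(\zeta/\gamma)$. Sum over $a$ and $i$. $\square$

### B.2 Proof of the upper bound in Theorem 3.3

We show that for every $1\le V\le\min\{K,v^*k\}$, in expectation over the construction,
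$$\mathbb E\operatorname{Fail}_V(f)=O(K^6)\,e^{-k\Gamma(V/k)}.\tag{12}$$
The bound then follows by taking $K=V$ and using Markov's inequality and Lemma B.1.

Fix a prior that is uniform on a subcube of dimension $V$. The subcube contains an irregular point with probability at most $2^{V+1}e^{-4K}\le2^{-V}\le e^{-k\Gamma(V/k)}$. Otherwise Lemma B.2 applies. Each of its $2V$ integrals equals $2^{-u}X(A)$ for a subcube $A$ of dimension $u=V-1$.

Given the codebook, $N_A(z)$ has mean $q_A(z)$ and variance at most $q_A(z)$. Using $(a-b)_+\le a^2/(4b)$, we get
$$\mathbb E[X(A)\mid\text{codebook}]\le\sum_z\min\Big\{2q_A(z),\frac1{2\gamma}\Big\}=O\big(S(A)/\gamma\big).$$

Let $n=k-u$ and $J=\pi k+\sigma u$. If a codeword $c$ disagrees with $A$ on $b$ of the $n$ fixed coordinates, then
$$\sum_{\mathbf y\in A}\kappa(d(\mathbf y,c))\le e^{-\varepsilon'(b-r')}(1+e^{-\varepsilon'})^u=O\big(e^{\varepsilon'(J-b)}\big),$$
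because $u(\varepsilon-\varepsilon')=O(1)$. Hence
$$\mathbb E\,S(A)\le O(M2^{-n})\sum_b\binom nb\min\{1,e^{\varepsilon'(J-b)}\}.$$
By Lemma A.1, $\pi\le J/n\le1/2-\Omega(1)$. Also $\varepsilon'\ge\varepsilon_0+\Omega(1)$. So the terms of this sum decay geometrically on both sides of $J$, and
$$2^{-u}\,\mathbb E\,S(A)=O(K^3)\binom n{\lceil J\rceil}\Big/\binom kr=O(K^3)\,e^{-k\Gamma(V/k)}.$$
Multiplying by $O(V/\gamma^2)=O(K^3)$ gives (12). $\square$

### B.3 Proof of Corollary 3.4

Under $\mathcal D_\lambda$ we have $V\sim\operatorname{Bin}(k,\lambda)$. For the upper bound, take $K=\lceil8\lambda k\rceil\le v^*k$. By (12), Lemma A.1 and (1),
$$\mathbb E\operatorname{Fail}(f,\mathcal D_\lambda)\le O(K^6)\,\mathbb E\varphi^V+\mathbb P(V>K)=O(K^6)\,e^{-(1-\varphi)\lambda k}.$$
Now apply Markov's inequality and Lemma B.1.

For the lower bound, keep only the value $V_0=\lceil\varphi\lambda k\rceil$. Stirling's formula gives
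$$\ln\mathbb P(V=V_0)=-(1-\varphi)\lambda k+V_0\ln(1/\varphi)\pm O\big(\lambda^2k+\ln(\lambda k)\big).$$
Also $k\Gamma(V_0/k)=V_0\ln(1/\varphi)+O(\lambda^2k)$. Multiply $\mathbb P(V=V_0)$ by the lower bound of Theorem 3.3. $\square$

### B.4 Proof of Theorem 3.2

Take $K=k$. With probability $1-o(1)$, every input is regular. Each set $A_{i,a,t}$ is the intersection of the cube with a halfspace: take logarithms, and give large weights to the coordinates that are fixed. There are at most $2\sum_{j\le k}\binom{2^k-1}j\le e^{k^2}$ such intersections [17]. Let $\mathcal H$ be the family of nonempty ones.

**Bounding $S$.** Let $\theta=\varepsilon_0/\varepsilon$, and let $Q(c\mid\mathbf y)$ be the RR channel. For $F\ge0$ define
$$\Phi(F)=\sum_{c\in\{0,1\}^k}\Big(\sum_{\mathbf y}\big(F(\mathbf y)\,Q(c\mid\mathbf y)\big)^{1/\theta}\Big)^\theta .$$
This functional is monotone and homogeneous, and $\max F\le\Phi(F)\le\sum F$. Since $\gamma k=O(1)$,
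$$\kappa(d(\mathbf y,c))=O\big(e^{-\varepsilon(d(\mathbf y,c)-\pi k)}\big)=O\Big(\big(e^{kh(\pi)}Q(c\mid\mathbf y)\big)^{1/\theta}\Big).$$
Using $\min\{1,a\}\le a^\theta$, we get
$$\mathbb E\,S(A)=O\big(M2^{-k}e^{kh(\pi)}\big)\,\Phi(\mathbf 1_A)=O(k^{3.5})\,\Phi(\mathbf 1_A).$$
Apply (1) with $\xi=1$ and $t=2k^2$, and note that $\Phi(\mathbf 1_A)\ge1$. With probability $1-o(1)$, we have $S(A)=O(k^{3.5})\Phi(\mathbf 1_A)$ for all $A\in\mathcal H$.

**Bounding $X$.** Fix a codebook with these properties, and fix $A\in\mathcal H$. At most $S(A)$ outputs have $q_A(z)\ge1$, and the remaining outputs have total mean at most $S(A)$. Apply (1), with $\xi=\gamma/2$ and $t=S(A)+2k^2$, to the total count of every subset of the first group and to the total count of the second group. A union bound shows that, with probability $1-o(1)$,
$$X(A)=O\big((S(A)+k^2)/\gamma\big)\le k^{O(1)}\Phi(\mathbf 1_A)\qquad\text{for all }A\in\mathcal H .$$
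By Lemma B.1 we can fix an accurate $f$ with this property.

**Integrating.** For a probability vector $P$ we have $\Phi(\mathbf 1_{P>t})\le\min\{2^k,\Phi(P)/t\}$ and $\Phi(P)\ge2^{-k}$. Splitting the integral at $t=4^{-k}$ gives $\int_0^1\Phi(\mathbf 1_{P>t})\,dt=O(k)\Phi(P)$.

On product laws, $\Phi(P_{\boldsymbol\eta})=\prod_i\psi(\eta_i)$, where
$$\psi(\eta)=\big\|\big((1-\eta)(1-\pi),\ \eta\pi\big)\big\|_{1/\theta}+\big\|\big((1-\eta)\pi,\ \eta(1-\pi)\big)\big\|_{1/\theta}\in[1/2,1].$$
Hence $\Phi(P_{i,a})\le2\Phi(P_{\boldsymbol\eta})$. Lemma B.2 now gives $\operatorname{Fail}(f,\boldsymbol\eta)\le k^{O(1)}\prod_i\psi(\eta_i)$ for every prior.

For $a,b\ge0$, the triangle inequality gives $\|(a,b)\|_{1/\theta}\le a+b-(2-2^\theta)\min\{a,b\}$. Therefore
$$\psi(\eta)\le1-(2-2^\theta)\min\{\eta,1-\eta,\pi\}\le1-c_0\,\eta(1-\eta).$$
Averaging over the i.i.d. features proves the theorem. $\square$

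### B.5 Proof of Theorem 3.5

Take $K=k$ and use the modified channel of Lemma B.1. With probability $1-o(1)$ all inputs are regular. Then the range is $[M]$ with $M=O(k^{3.5}2^{v^*k})$, inequality (10) still holds, and $\bar g_{i,a}(j)\ge1/(kM)$ for every $j$.

By (1) and a union bound, with probability $1-o(1)$,
$$|N_A(j)-q_A(j)|\le\tfrac\gamma2q_A(j)+O(k^3)\qquad\text{for all }A\in\mathcal H,\ j\in[M].$$
Fix an accurate $f$ with these properties.

For a prior as in the theorem, $\max P_{i,a}\le2\max P_{\boldsymbol\eta}\le2k^{-9}2^{-v^*k}$. The sets $A_{i,a,t}$ are empty for larger $t$. So (11) gives
$$|g_{i,a}(j)-\bar g_{i,a}(j)|\le\tfrac\gamma2\bar g_{i,a}(j)+O\big(k^{-6}2^{-v^*k}\big)\le\big(\tfrac\gamma2+O(k^{-1.5})\big)\bar g_{i,a}(j)\le\gamma\,\bar g_{i,a}(j).$$
Together with (10), this yields
$$|I_i(j)|\le\varepsilon-3\gamma+\ln\frac{1+\gamma}{1-\gamma}\le\varepsilon$$
for every uncertain label $i$ and every output $j$. $\square$
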